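\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=23mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\setlist{topsep=4pt plus 1pt,itemsep=1.5pt,parsep=1pt}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Hess}{\nabla^{2}}
\newcommand{\nn}{\mathsf{n}}
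\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{\textbf{A sharp noise threshold for the number of modes\\ in score-based diffusion}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number $N(h)$ of modes of a data law after Gaussian noising at level $h$, the observable behind the symmetry-breaking picture of speciation. For data in a ball of radius $R$ in $\R^d$, $d\ge2$, there is a sharp threshold at $h=R/\sqrt2$. We prove three main results. For $h\ge R/\sqrt2$, the number of critical points is at most an absolute constant, whatever the dimension and the data; the constant is not explicit. On any compact interval of positive noise levels below $R/\sqrt2$, a function with values in the positive integers is the mode count of some such law if and only if it is lower semicontinuous with finitely many discontinuities, and every such function is realized exactly by the uniform law on a finite set. Finally, if the dimension and the radius are left free, the mode count and the martingale of class committors can be prescribed independently: the first exactly above any positive noise level, the second approximately at finitely many levels. In particular, for $d\ge2$ and $K\ge2$ separated classes, the noise levels above a given positive one at which there are exactly $K$ modes can form any bounded finite union of points and intervals, and no other set.
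\end{abstract}
\medskip
\noindent\textbf{Keywords:} score-based diffusion models; speciation; Gaussian scale space; modes of Gaussian mixtures; mean shift; Runge approximation; committor functions.

\noindent\textbf{MSC 2020:} 62H30, 35K05, 35B38, 58K05, 60J60.

\section{Introduction}\label{sec:intro}

A score-based diffusion model \cite{Song} passes through the densities $p^h=p_0*N(0,h^2\Id)$, from large noise levels $h$ down to the data law $p_0$. For bounded data, $p^h$ has a single mode at the start of this passage, and further modes appear as the noise is removed.

\emph{Speciation} is the stage at which the classes of the data emerge, and it has two common descriptions. One follows the bifurcations of the critical points of the density or of the drift, as in spontaneous symmetry breaking \cite{Raya,CausinMarta}. The other follows the probabilities with which a trajectory will end in each class \cite{Biroli,LiChen}. For two equal atoms both descriptions single out the same noise scale. The number $N(h)$ of modes of $p^h$ is also the basic object of scale-space theory \cite{Koenderink} and of Silverman's test for multimodality \cite{Silverman}.

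Bozorgnia \cite{Boz} proved that $K$ tight and well-separated clusters give exactly $K$ modes in an explicit window, and that there is one mode once $h$ exceeds half the diameter of the support. Problem~2.5(b) of that paper asks for a description of the set $\mathcal T_K$ of levels with exactly $K$ modes, and whether it is an interval; a computation reported there for a perturbed triangle suggests that it need not be. Behind this lies a more general question. Which laws does the function $N$ obey at all, and what does it tell us about the commitment of trajectories?

\emph{Related work.} On the line, $N$ is non-increasing \cite{Silverman}. For data in $[-R,R]$ it is $O(1+R^2/h^2)$ \cite{Dytso}, and this order is attained \cite{KK}. For $d\ge2$, noise can create modes. Examples are due to Lifshitz and Pizer \cite{LP} and to Duistermaat (see \cite{CPW,EFR}), and Damon \cite{Damon} classified the generic local events. It is also known that for $d\ge2$ bounded data can have arbitrarily many modes; spherical configurations are used in \cite{PS} for the analogous statement about the nonparametric maximum likelihood estimator. Recent work on finite mixtures gives bounds in terms of the number of components \cite{Nguyen}, finiteness results \cite{AR,Okuno}, and the sharp bound of four modes for three homoscedastic components \cite{OK}. These results are not uniform in the number of atoms.

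The closest precedent for our constructions is the work of Enciso, Garc\'ia-Ferrero and Peralta-Salas \cite{EGP}. They use Runge-type approximation, which for the heat equation goes back to Jones \cite{Jones}, to make a local maximum follow a prescribed curve approximately. We use approximation in the same spirit. To prescribe $N$, however, one must control \emph{all} the critical points and place the bifurcations \emph{exactly}, with nonnegative data confined to a given ball.

\emph{The area viewpoint.} Critical points of $p^h$ are fixed points of the optimal denoiser. For data in a ball of radius $R$, its Jacobian is positive semidefinite with trace at most $R^2/h^2$. For $h>R$ the denoiser therefore contracts lengths, which gives unimodality. For $h>R/\sqrt2$ it still contracts \emph{areas}, so it cannot fix a closed curve pointwise. This last step is the idea of the higher-dimensional Bendixson criteria of Smith \cite{Smith} and of Li and Muldowney \cite{LM}. For $h<R/\sqrt2$, on the other hand, the uniform law on a circle of radius $R$ has a whole circle of modes. We show that the presence or absence of such a curve decides whether $N$ is bounded or arbitrary.

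\emph{Main results.} We prove three main results.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item \emph{An absolute bound at high noise.} There is a constant $N_*$ such that $p^h$ has at most $N_*$ critical points, for every $d$, every law in a ball of radius $R$ and every $h\ge R/\sqrt2$, the endpoint included (Theorem~\ref{thm:tame}). The proof is by compactness and gives no value for $N_*$.
\item \emph{All mode histories at lower noise.} Let $d\ge2$ and $0<h_0<h_1<R/\sqrt2$. The finite-valued mode counts on $[h_0,h_1]$ of laws in that ball are exactly the lower semicontinuous functions with values in $\{1,2,\dots\}$ and finitely many discontinuities (Theorem~\ref{thm:histories}). This determines the possible sets $\mathcal T_K\cap[h_0,\infty)$ for $K\ge2$ (Corollary~\ref{cor:TK}). Already for two arbitrarily tight clusters, $\mathcal T_2$ need not be an interval (Proposition~\ref{prop:tight}).
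\item \emph{Independence of the two descriptions of speciation.} With unrestricted dimension and radius, any such mode count on $[h_0,\infty)$ that is eventually $1$ can be combined with any finitely valued committor martingale at finitely many levels, the latter up to an arbitrarily small error (Theorem~\ref{thm:indep}).
\end{enumerate}

Section~\ref{sec:setting} sets up the problem and records the elementary constraints on $N$. Sections~\ref{sec:high}, \ref{sec:low} and~\ref{sec:indep} prove (i), (ii) and (iii). Appendix~\ref{app:runge} contains the approximation lemma, whose ingredients are classical.

\section{Setting and problem formulation}\label{sec:setting}

\paragraph{Notation.} $\N=\{1,2,\dots\}$, and $\bar B_R$ is the closed ball of radius $R$ about the origin. We write $\varphi_\tau$ for the density of $N(0,\tau\Id)$ in the dimension at hand, $P_\tau\mu:=\mu*\varphi_\tau$, and $\Phi$ for the standard normal distribution function. A function $u(y,\tau)$ is \emph{caloric} if $\partial_\tau u=\frac12\Delta u$; the symbols $\nabla$, $\Hess$ and $\Delta$ act on the space variable. Closeness of smooth functions on a compact set refers to the $C^\infty$ topology.

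\subsection{Noised densities and the denoiser}

Let $X_0\sim p_0$ with $\supp p_0\subset\bar B_R\subset\R^d$. Put $Y_h:=X_0+W_{h^2}$, with $W$ an independent Brownian motion, so that $Y_h$ has density $p^h=P_{h^2}p_0$. These are the data coordinates of \cite{Boz}: the Ornstein--Uhlenbeck marginal at time $t$ is a dilate of $p^h$ with $h^2=e^{2t}-1$. We index everything by $h$, or by $\tau=h^2$.

Let $m^h(y)$ and $\Cov^h(y)$ be the mean and covariance of $X_0$ given $Y_h=y$. Differentiation under the integral gives
\begin{equation}\label{eq:tweedie}
h^2\nabla\log p^h(y)=m^h(y)-y,\qquad \nabla m^h=h^{-2}\Cov^h,\qquad \tr\Cov^h\le R^2-|m^h|^2 .
\end{equation}
Hence all critical points of $p^h$ lie in $\bar B_R$. For $h>R$ the density is strongly log-concave and has exactly one critical point.

\subsection{Data models and observables}

A \emph{separated mixture} with $K$ classes is a law $\sum_{k=1}^Kw_k\pi_k$, where $w_k>0$ and the laws $\pi_k$ have compact, pairwise disjoint supports. We write $\chi$ for the class of $X_0$.

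\begin{definition}[Modes and committors]
$N(h)\in\N\cup\{\infty\}$ is the number of local maxima of $p^h$, strict or not, and $\mathcal T_K:=\{h>0:N(h)=K\}$. For a separated mixture, the \emph{committor} $q(y,h)$ is the vector with entries $\Prob(\chi=k\mid Y_h=y)$, and the \emph{clone agreement} is $\phi(h):=\E|q(Y_h,h)|^2$.
\end{definition}

By time reversal, $q(y,h)$ is the law of the class in which the exact reverse SDE ends when started from $(y,h)$, and $q(Y_h,h)$ is a martingale as $h$ decreases \cite[Theorem~3.1 and Corollary~3.2]{Boz}.

\begin{definition}
A function $\nn:I\to\N$ on an interval $I$ is \emph{admissible} if it is lower semicontinuous and has finitely many discontinuities.
\end{definition}

\subsection{Problem formulation}

Analyticity and the persistence of strict maxima impose the following constraints.

\begin{proposition}\label{prop:necessary}
Let $p_0$ have compact support and let $h_0>0$. Each set $\mathcal T_K\cap[h_0,\infty)$ is a finite union of points and intervals. If $N$ is finite on an interval $I\subset[h_0,\infty)$, then it is admissible on $I$.
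\end{proposition}

\begin{proof}
We may assume $R>h_0$, and $N=1$ on $(R,\infty)$. Since $p^h(y)$ is analytic, the set of $(h,y)\in[h_0,R]\times\bar B_R$ such that $y$ is a local maximum of $p^h$ is definable in the o-minimal structure $\R_{\rm an}$ \cite{vdDM}. In an o-minimal structure, definable subsets of the line are finite unions of points and intervals, and the finite fibres of a definable set have bounded cardinality. This proves everything except semicontinuity.

A non-strict local maximum is a limit of other local maxima. So if $N(h)<\infty$, all modes of $p^h$ are strict. Choose disjoint closed balls about them such that on each ball $p^h$ is larger at the centre than on the boundary. For $h'$ near $h$, each ball contains a mode of $p^{h'}$.
\end{proof}

\begin{problem}
Which admissible functions are mode counts of laws on $\bar B_R$? Which sets occur as $\mathcal T_K$ for $K$ separated classes? How is $N$ related to the committors?
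\end{problem}

\section{High noise: a dimension-free bound}\label{sec:high}

Down to the level $R/\sqrt2$, neither the dimension nor the number of data points can make the set of critical points large.

\begin{theorem}\label{thm:tame}
There is an absolute constant $N_*$ such that, for every $d\ge1$, every law $p_0$ on $\bar B_R\subset\R^d$ and every $h\ge R/\sqrt2$, the density $p^h$ has at most $N_*$ critical points.
\end{theorem}

We scale to $R=1$. By \eqref{eq:tweedie} we may assume that $\beta:=h^{-2}\in[1,2]$. Let $\mu$ be the probability measure proportional to $e^{-\beta|z|^2/2}p_0(\dd z)$. Up to an additive constant, $h^2\log p^h$ equals
\begin{equation}\label{eq:F}
F(y):=\beta^{-1}\log L(y)-\tfrac12\,y\cdot y,\qquad L(y):=\int e^{\beta y\cdot z}\mu(\dd z).
\end{equation}
To treat all dimensions at once, we allow $\mu$ to be any Borel probability measure on the closed unit ball of $\ell^2$, and let $y$ range over $\ell^2$. If $m(y)$ is the mean of the tilted law $e^{\beta y\cdot z}\mu(\dd z)/L(y)$, then
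\begin{equation}\label{eq:trace}
\nabla F(y)=m(y)-y,\qquad \nabla m(y)\succeq0,\qquad \tr\nabla m(y)\le\beta\big(1-|m(y)|^2\big)\le2 .
\end{equation}
In particular, passing from $\R^d$ to $\ell^2\supset\R^d$ creates no critical points. With the dot product extended bilinearly, $L$ is holomorphic on the complexification $\ell^2_\C$, and $F$ is holomorphic near every real point.

\subsection{Compactness and local reduction}

\begin{lemma}\label{lem:compact}
Let $\beta_n\in[1,2]$, and let $\mu_n$ be laws on the unit balls of $\R^{d_n}\subset\ell^2$. After rotating each $\mu_n$ and passing to a subsequence, there is a pair $(\mu,\beta)$ as above such that $L_n\to L$ uniformly on bounded subsets of $\ell^2_\C$. Moreover, the critical points of $F$ and of all the $F_n$ lie in one compact subset of $\ell^2$.
\end{lemma}

\begin{proof}
Rotate $\mu_n$ so that its matrix of second moments is diagonal with non-increasing entries. The $k$-th entry is then at most $1/k$. If $\Pi_k$ is the projection onto the first $k$ coordinates, it follows that
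\begin{equation}\label{eq:tail}
\int|(v-\Pi_kv)\cdot z|^2\,\mu_n(\dd z)\le|v|^2/k\qquad(v\in\ell^2_\C).
\end{equation}
The unit ball is compact and metrizable in the weak topology. So along a subsequence $\beta_n\to\beta$ and $\mu_n\to\mu$ against weakly continuous functions. Then $L_n\to L$ pointwise, and $\mu$ satisfies \eqref{eq:tail}. This inequality gives
\[
|L_n(y)-L_n(\Pi_ky)|\le2|y|e^{2|y|}k^{-1/2},
\]
and the same for $L$. On bounded subsets of the range of $\Pi_k$ the convergence is uniform, by equicontinuity. The first claim follows.

A critical point $y=m(y)$ has $|y|\le1$, so it is the mean of a law whose density with respect to $\mu_n$ (or $\mu$) is at most $e^4$. By \eqref{eq:tail}, $|y-\Pi_ky|\le e^4k^{-1/2}$ for all $k$. These inequalities, with $|y|\le1$, define a compact set.
\end{proof}

For the rest of the section, $F_n$ and $F$ are as in Lemma~\ref{lem:compact}. We use the Lyapunov--Schmidt reduction at a critical point $y_*$ of $F$. Let $E:=\ker\Hess F(y_*)$. By \eqref{eq:trace}, $\dim E\le2$. The Hessian is a self-adjoint compact perturbation of $-\Id$, so it is invertible on $E^\perp$. By Cauchy's estimates, $F_n\to F$ with all derivatives on a complex neighbourhood of $y_*$. The implicit function theorem therefore applies to $F$, and to all $F_n$ with $n$ large, on the same complex balls. For small $u\in E_\C$ it gives a unique small $w_n(u)\in E_\C^\perp$ with $\nabla F_n(y_*+u+w_n(u))\in E_\C$. Set
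\[
f_n(u):=F_n\big(y_*+u+w_n(u)\big),
\]
and define $w$ and $f$ from $F$ in the same way. The functions $f_n$ are holomorphic, real for real $u$, and converge uniformly to $f$. The critical points of $F_n$ in a fixed real neighbourhood of $y_*$ correspond bijectively to the small real critical points of $f_n$, and likewise for $F$ and $f$.

For real $u$, the form $\Hess f_n(u)$ is the restriction of $\Hess F_n$ to the tangent space of the graph of $w_n$, because $\nabla F_n$ is orthogonal to $E^\perp$ on this graph. By \eqref{eq:trace}, $\Hess F_n$ is not positive definite on any plane. Hence
\begin{equation}\label{eq:nomin}
\text{if }\dim E=2,\text{ then }\Hess f_n(u)\text{ is not positive definite for any real }u .
\end{equation}

\begin{lemma}\label{lem:corank}
Suppose that $\dim E=2$. Then either $0$ is an isolated zero of $\nabla f$ in $E_\C$, or $f(u)=-\frac18|u|^4+O(|u|^5)$ for real $u$. In both cases $y_*$ is an isolated critical point of $F$.
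\end{lemma}

\begin{proof}
Equality holds throughout \eqref{eq:trace} at $y_*$. So $\beta=2$, $y_*=0$, and $\mu$ is a centred law on the unit circle of $E$ with covariance $\frac12\Id_E$. In particular $w\equiv0$. Identify $E$ with the complex plane and put $a_k:=\int\bar z^k\mu(\dd z)$, so that $a_1=a_2=0$ and $|a_k|\le1$. The variable $2u\cdot z=u\bar z+\bar uz$ has second, third and fourth cumulants $2|u|^2$, $2\re(a_3u^3)$ and $2\re(a_4u^4)-6|u|^4$. Therefore
\[
f(u)=\tfrac16\re(a_3u^3)+\tfrac1{24}\re(a_4u^4)-\tfrac18|u|^4+O(|u|^5).
\]
Regard $u,\bar u$ as independent coordinates on $E_\C$. If $a_3\ne0$, the lowest-order part of $f$ is a multiple of $a_3u^3+\bar a_3\bar u^3$. If $a_3=0\ne a_4$, it is a multiple of $a_4u^4-6u^2\bar u^2+\bar a_4\bar u^4$. Neither form has a repeated linear factor, the second because $0<|a_4|<3$. So its gradient vanishes only at $0\in E_\C$, and $0$ is an isolated zero of $\nabla f$. If $a_3=a_4=0$, then $|\nabla f(u)|\ge\frac14|u|^3$ for small real $u$.
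\end{proof}

\subsection{Contraction of areas}

\begin{lemma}\label{lem:isolated}
Every critical point of $F$ is isolated.
\end{lemma}

\begin{proof}
At a non-isolated critical point, $\dim E=1$ by Lemma~\ref{lem:corank}, and the analytic function $f'$ of one variable vanishes identically. Near such a point the critical set is an analytic arc. The non-isolated critical points thus form a compact one-dimensional manifold without boundary. Suppose that it is not empty. Then it contains a smoothly embedded circle $\gamma:\partial D\to\ell^2$, where $D$ is the closed unit disc, and $m\circ\gamma=\gamma$.

Choose a point $y_0\ne0$ of this circle, with unit tangent $e$. Let $\omega:=\zeta(y)\,e\cdot\mathrm dy$, where $\zeta\ge0$ is a radial bump function supported in a small ball about $y_0$. We can arrange that $\int_\gamma\omega=1$, that $|\mathrm d\omega|\le C$, and that $\omega=0$ on $\{|y|<\eta\}$ for some $\eta>0$.

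Let $S_0:D\to\ell^2$ be a smooth extension of $\gamma$, let $S_{k+1}:=m\circ S_k$, and let $J_k:=|\partial_1S_k\wedge\partial_2S_k|$ be the area element. Every $S_k$ equals $\gamma$ on $\partial D$. By Stokes' theorem,
\[
1=\int_DS_k^*\,\mathrm d\omega\le C\eta^{-2}\int_D|S_k|^2J_k .
\]
The operator $\nabla m(y)$ multiplies areas by at most the product of its two largest eigenvalues. By \eqref{eq:trace}, this product is at most $(\frac12\tr\nabla m(y))^2\le1-|m(y)|^2$. Hence $J_{k+1}\le(1-|S_{k+1}|^2)J_k$, and
\[
\int_DJ_k-\int_DJ_{k+1}\ge\int_D|S_{k+1}|^2J_{k+1}\ge\eta^2/C\qquad\text{for all }k .
\]
This is impossible, since areas are nonnegative.
\end{proof}

\subsection{The uniform bound}

We use the conservation of multiplicity \cite[\S5]{AGV}: if holomorphic maps $g_n:\C^k\to\C^k$ converge uniformly near an isolated zero of their limit, then in a small ball about that zero the number of zeros of $g_n$ is at most its multiplicity, for all large $n$. For $k=2$, a zero that is isolated among real points need not be isolated among complex ones. This is why the endpoint $\beta=2$ needs a further argument.

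\begin{proof}[Proof of Theorem~\ref{thm:tame}]
Suppose that the number of critical points of $F_n$ tends to infinity along some sequence, and apply Lemma~\ref{lem:compact}. By compactness, we get a contradiction if every $y_*\in\ell^2$ has a neighbourhood in which this number is bounded for large $n$.

This is clear if $\nabla F(y_*)\ne0$ or $E=\{0\}$. If $\dim E=1$, then $f'\not\equiv0$ by Lemma~\ref{lem:isolated}, and conservation of multiplicity applies. It also applies in the first case of Lemma~\ref{lem:corank}. There remains the case
\[
E=\R^2,\qquad f(u)=-\tfrac18|u|^4+O(|u|^5).
\]

\emph{Blow-up.} Since $\nabla\Delta f(u)=-4u+O(|u|^2)$, there are real points $u_n\to0$ with $\nabla\Delta f_n(u_n)=0$. Let $T_{n,j}$ be the homogeneous part of degree $j$ of the Taylor series of $f_n$ at $u_n$. Then $T_{n,3}$ is harmonic, $T_{n,4}\to-\frac18|v|^4$, and
\[
r_n:=\max_{j=1,2,3}\|T_{n,j}\|^{1/(4-j)}\longrightarrow0 .
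\]
There are $\eta,C>0$ such that, for large $n$ and real $|v|\le\eta$,
\[
|\nabla f_n(u_n+v)|\ge\tfrac14|v|^3-C\big(r_n^3+r_n^2|v|+r_n|v|^2\big).
\]
So all critical points in this disc satisfy $|v|\le C'r_n$. Suppose that their number tends to infinity along a subsequence. Then $r_n>0$, and along a further subsequence
\[
r_n^{-4}\big(f_n(u_n+r_nv)-f_n(u_n)\big)\longrightarrow T(v):=-\tfrac18(v\cdot v)^2+T_3(v)+T_2(v)+T_1(v),
\]
locally uniformly on $\C^2$. Here $T_j$ is a real form of degree $j$, $T_3$ is harmonic, and $T_1,T_2,T_3$ are not all zero. By conservation of multiplicity, some real zero $v_0$ of $\nabla T$ is not isolated in $\C^2$.

\emph{The limit polynomial.} The point $v_0$ lies on an irreducible algebraic curve $\{A=0\}$ along which $\nabla T=0$, and hence $T=T(v_0)$. It follows that $A^2$ divides $T-T(v_0)$. Since $T$ is real, so does $\bar A^2$, where $\bar A$ has the conjugate coefficients.

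If $A$ and $\bar A$ are not proportional, then $A$ is linear, and we put $Q:=A\bar A$. Otherwise we may take $A$ real. It is then not linear, because $(v\cdot v)^2$ has no real linear factor, and we put $Q:=A$. In both cases $Q$ is a real quadratic polynomial with $Q(v_0)=0$, and $T-T(v_0)$ is a multiple of $Q^2$. After normalization,
\[
T-T(v_0)=-\tfrac18Q^2,\qquad Q(v)=v\cdot v+\ell\cdot v-\varkappa .
\]
The cubic part $-\frac14(v\cdot v)(\ell\cdot v)$ is harmonic, so $\ell=0$. Then $\varkappa=|v_0|^2\ge0$, and $\varkappa\ne0$ because $T_1,T_2,T_3$ are not all zero. Thus $\Hess T(0)=\frac\varkappa2\Id$ is positive definite, and so is $\Hess f_n(u_n)$ for large $n$. This contradicts \eqref{eq:nomin}.
\end{proof}

\begin{remark}
The range of Theorem~\ref{thm:tame} contains more than a single pitchfork. An equilateral triangle of circumradius $R$ has four modes for $h$ slightly above $R/\sqrt2$ \cite[Proposition~4.6]{Boz}. Its central mode is born exactly at the threshold.
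\end{remark}

\section{Lower noise: every mode history occurs}\label{sec:low}

We start with an explicit example. We then perturb the uniform law on a sphere, first to prescribe the density along its ridge and then to prescribe $N$ exactly.

\subsection{Two tight clusters}

The set $\mathcal T_2$ can be disconnected even for clusters as tight as those in the window theorem \cite[Corollary~4.9]{Boz}.

\begin{proposition}\label{prop:tight}
Let $0<r\le\frac18$, $x_0:=r^4/64$, $w_1+w_2=1$ and $\log(w_2/w_1)=\frac12r^2(1+x_0)$. In $\R^2$, let
\[
p_0=w_1\delta_{(1,0)}+\tfrac12w_2\big(\delta_{(-1,r)}+\delta_{(-1,-r)}\big).
\]
At the increasing levels $h=2^{-1/2}$, $(1+2x_0)^{-1/2}$ and $(1+x_0)^{-1/2}$, the number of modes is $2$, $1$ and $2$.
\end{proposition}

\begin{proof}
For $h>r$, the density is even in $y_2$ and strictly decreasing in $|y_2|$. Its modes are therefore those of its restriction to the first axis. With $x:=h^{-2}-1$, this restriction is proportional to a mixture of $N(\pm1,h^2)$ with log-ratio of weights $\frac12r^2(x-x_0)$. By the Robertson--Fryer criterion (\cite{RF}; see \cite[Proposition~4.3]{Boz}), for $x>0$ it is bimodal if
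\[
\tfrac12r^2|x-x_0|<H(x):=\int_0^x2\sqrt{v/(1+v)}\dd v,
\]
and unimodal otherwise. The inequality holds at $x=x_0$, and at $x=1$ because $H(1)\ge\frac{2\sqrt2}3$. It fails at $x=2x_0$, because $H(2x_0)\le\frac43(2x_0)^{3/2}=\frac{\sqrt2}3r^2x_0$.
\end{proof}

\subsection{Spherical ridges}

Let $d\ge2$ and let $\sigma$ be the uniform law on $S^{d-1}$. The product formula for Bessel functions gives
\[
\mathcal I(s):=\int e^{s\theta_1}\sigma(\dd\theta)=\prod_k\big(1+s^2/j_k^2\big),\qquad \sum_kj_k^{-2}=\frac1{2d},
\]
where the $j_k$ are the positive zeros of $J_{d/2-1}$. Write $P_\tau\sigma(y)=G(|y|^2,\tau)$. Then
\begin{equation}\label{eq:G}
\partial_x\log G(x,\tau)=-\frac1{2\tau}+\sum_k\frac1{\tau^2j_k^2+x},\qquad \partial_x^2\log G<0 .
\end{equation}
For $\tau\ge1/d$ the only critical point of $P_\tau\sigma$ is the origin, a maximum that is nondegenerate if $\tau>1/d$; we put $\rho(\tau):=0$. For $\tau<1/d$ the origin is a nondegenerate minimum. The other critical points then form a sphere of maxima $|y|=\rho(\tau)<1$, on which the second radial derivative is negative.

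The function $\rho$ is continuous, and on $(0,1/d)$ it is smooth with $\rho'<0$. Indeed, $s=\rho/\tau$ solves $\sum_k(j_k^2+s^2)^{-1}=\tau/2$, so $s'<0$, and $\rho=(\log\mathcal I)'(s)$ with $(\log\mathcal I)''>0$.

The next lemma is proved in Appendix~\ref{app:runge}. It says that data in a small ball can produce any profile on a shrinking sphere.

\begin{lemma}\label{lem:runge}
Let $d\ge2$ and $0<a<a'$, and let $\varrho$ be smooth, positive and strictly decreasing near $[a,a']$. Put $\mathcal Z:=\{(y,\tau):a\le\tau\le a',\ |y|\le\varrho(\tau)\}$. Let $\mathcal A$ be the closure in $C^\infty(\mathcal Z)$ of the functions $P_\tau\psi(y)$, with $\psi$ smooth and supported in $\bar B_{1/2}$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $\mathcal A$ contains every function that is caloric in a neighbourhood of $\mathcal Z$.
\item For every $f\in C^\infty(S^{d-1}\times[a,a'])$ there is $u\in\mathcal A$ with $u(\varrho(\tau)\theta,\tau)=f(\theta,\tau)$.
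\end{enumerate}
\end{lemma}

It follows that an arbitrary family of functions on the sphere, subject to no equation, can approximately govern all the maxima of a noised density.

\begin{theorem}[Ridge profiles]\label{thm:ridge}
Let $d\ge2$ and $0<a<a'<1/d$, and let $\mathcal U$ be a neighbourhood of a function $f$ in $C^\infty(S^{d-1}\times[a,a'])$. There are a law $p_0$ on $\bar B_1$, a number $\eps>0$, smooth functions $r(\theta,\tau)>0$ and $A(\tau)$, and $\Psi\in\mathcal U$, such that for $\tau\in[a,a']$
\[
P_\tau p_0\big(r(\theta,\tau)\theta\big)=A(\tau)+\eps\Psi(\theta,\tau).
\]
Apart from one nondegenerate minimum, the critical points of $P_\tau p_0$ are the points $r(\theta,\tau)\theta$ with $\theta$ critical for $\Psi(\cdot,\tau)$. Such a point is a mode if and only if $\theta$ is a local maximum of $\Psi(\cdot,\tau)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:runge}(b) with $\varrho=\rho$, there is $\psi$ such that $P_\tau\psi(\rho(\tau)\theta)$ lies in the interior of $\mathcal U$. Choose a smooth radial $\psi_*\ge|\psi|$ supported in $\bar B_1$. Put $g_\eps:=P_\tau(\sigma+\eps\psi_*+\eps\psi)$.

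The critical points of $g_\eps$ lie in $\bar B_1$, so for small $\eps$ they are near those of $P_\tau\sigma$. Near the origin there is exactly one, a nondegenerate minimum. In a thin shell about $|y|=\rho(\tau)$, the function $g_\eps$ is strictly concave on each ray. By the implicit function theorem, its maximum on that ray segment is at a radius $r_\eps(\theta,\tau)$ that is smooth in $(\eps,\theta,\tau)$. So the critical points and the local maxima of $g_\eps$ in the shell correspond to those of $\theta\mapsto g_\eps(r_\eps\theta,\tau)$. Since the radial derivative of $g_0$ vanishes at radius $\rho$,
\[
\eps^{-1}\big(g_\eps(r_\eps\theta,\tau)-G(\rho^2,\tau)\big)\longrightarrow P_\tau\psi_*(\rho\theta)+P_\tau\psi(\rho\theta)\qquad\text{in }C^\infty\text{ as }\eps\downarrow0 .
\]
The first term on the right does not depend on $\theta$. Fix a small $\eps$ and normalize the measure $\sigma+\eps\psi_*+\eps\psi$.
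\end{proof}

\subsection{Exact mode counts}

Two more things are needed to prescribe $N$. The bifurcations must occur exactly at the given levels, and no extra mode may appear when the ridge collapses to a point. We obtain both in a form that survives perturbation.

\begin{proposition}[Stable realization]\label{prop:stable}
Let $d\ge2$ and $0<h_0<h_1<1/\sqrt2$. Let $\nn$ be admissible on $[h_0,\infty)$ and equal to $1$ on $[h_1,\infty)$. Put $a:=h_0^2/4$ and $\mathcal D:=[-2,2]^d\times[a,2]$. There are a compact cube $\mathcal C$, a weakly continuous family $(\nu_c)_{c\in\mathcal C}$ of laws on $\bar B_1$, and a convex neighbourhood $\mathcal V$ of $0$ in $C^\infty(\mathcal D)$, with the following property.

If $c\mapsto g_c\in C^\infty(\mathcal D)$ is continuous and $g_c-P_\tau\nu_c\in\mathcal V$ for all $c$, then there is $c\in\mathcal C$ such that $g_c(\cdot,h^2)$ has exactly $\nn(h)$ local maxima in $(-2,2)^d$ for every $h\in[h_0,\sqrt2]$.
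\end{proposition}

\begin{proof}
It suffices to treat $d=2$. Indeed, for a planar law $\nu$ and $y=(y',y'')\in\R^2\times\R^{d-2}$, the noised density is $P_\tau\nu(y')\varphi_\tau(y'')$. A function close to it has, for each $(y',\tau)$, exactly one critical point in $y''$, which is a nondegenerate maximum. The value there, divided by $\varphi_\tau(0)$, is a function close to $P_\tau\nu(y')$ with the same number of local maxima. So let $d=2$, and let $\theta$ be the polar angle.

\emph{Step 1: a profile with the right count.} The sets $\{\nn>i\}$ are relatively open and have finitely many components. We can therefore write
\begin{equation}\label{eq:count}
\nn(h)=1+\#\{j\le J:\ \alpha_j^-<h^2<\alpha_j^+\}\quad(h\ge h_0),\qquad a<\alpha_j^-<\alpha_j^+<b<\tfrac12,
\end{equation}
for some $b$. Let $\alpha:=(\alpha_j^\pm)\in\R^{2J}$.

Choose $\kappa_j\in C_c^\infty(0,\pi)$ with disjoint supports and $\int\kappa_j\sin\theta\dd\theta=0$, such that $\kappa_j$ has a single critical point $\theta_j$ in $\{\kappa_j>0\}$, where $\kappa_j=1$ and $\kappa_j''<0$. Choose smooth functions $\lambda_j(\tau)\ge0$ that vanish for $\tau\ge b$, exceed $1$ on $(\alpha_j^-,\alpha_j^+)$, are below $1$ outside $[\alpha_j^-,\alpha_j^+]$, and equal $1\mp(\tau-\alpha_j^\pm)$ near $\alpha_j^\pm$. Let $\xi_j^\pm$ be narrow bump functions equal to $1$ near $\alpha_j^\pm$, and put
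\[
\lambda_{j,c}:=\lambda_j-c_j^-\xi_j^-+c_j^+\xi_j^+ .
\]
For $c$ in a small cube $\mathcal C\subset\R^{2J}$ centred at $0$, the $\lambda_{j,c}$ have the same properties with $\alpha+c$ in place of $\alpha$. Define $f_c$ on $S^1\times[a,1]$ by $f_c(0,\tau)=1$ and
\begin{equation}\label{eq:profile}
\partial_\theta f_c=-\sin\theta\,\Big(1-\sum_j\lambda_{j,c}(\tau)\kappa_j(\theta)\Big).
\end{equation}
Then $f_c$ is affine in $c$ and equals $\cos\theta$ for $\tau\ge b$. It has a maximum at $\theta=0$, a minimum at $\theta=\pi$, and one further maximum and minimum for each $j$ with $\lambda_{j,c}(\tau)>1$. Its only degenerate critical points are the $2J$ points $(\theta_j,\alpha_j^\pm+c_j^\pm)$. These are folds: $\partial_\theta^3f_c\ne0$ and $\partial_\tau\partial_\theta f_c\ne0$ there. A fold point is not a local maximum.

\emph{Step 2: a tilt for the collapse.} Let $u_*(y,\tau):=\varphi_{\tau-b}(y_1-2)$ for $\tau>b$, and $u_*:=0$ for $\tau\le b$. On $\{y_1<2\}$ this function is caloric, and $\partial_1u_*>0$ there when $\tau>b$. For $b'\in(b,\frac12)$, let
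\[
\mathcal Q:=\{(y,\tau):\ b'\le\tau\le1-b',\ |y|\le\rho(\tau)\}.
\]
As $b'\uparrow\frac12$, this set shrinks to the point $(0,\frac12)$, where $\partial_xG=0$ and $\partial_x^2G<0$ by \eqref{eq:G}. So we can fix $b'$ such that $\partial_x^2G(|y|^2,\tau)<0$ on $\mathcal Q$ and such that $v=u_*$ satisfies
\begin{equation}\label{eq:tilt}
\min_{\mathcal Q}|\nabla v|>\rho(b')\max_{\mathcal Q}\|\Hess v\| .
\end{equation}

Choose a smooth, positive, strictly decreasing function $\varrho\ge\rho$ near $[a,1]$ that equals $\rho$ for $\tau\le b'$. Apply Lemma~\ref{lem:runge} with $a'=1$; note that $\mathcal Q\subset\mathcal Z$. It gives $u_*\in\mathcal A$, and functions $u_c\in\mathcal A$, affine in $c$, with boundary values $f_c$. Fix $M>0$ so large that $u_c+Mu_*$ satisfies \eqref{eq:tilt} for all $c\in\mathcal C$.

Let $\hat f_c$ be the restriction of $u_c+Mu_*$ to the ridge $|y|=\rho(\tau)$, $a\le\tau\le b'$. For $\tau\le b$ it equals $f_c$. For $\tau\ge b$ we have $\partial_\theta\hat f_c=-\sin\theta\,(1+M\rho\,\partial_1u_*)$. So $\hat f_c$ has the same critical points as $f_c$, of the same types.

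Folds and nondegenerate critical points persist, by the implicit function theorem. Hence any $\Psi$ close enough to $\hat f_c$ has exactly $2J$ degenerate critical points. They are folds, at levels $\alpha(\Psi)\in\R^{2J}$ that depend continuously on $\Psi$, and
\begin{equation}\label{eq:folds}
\Psi(\cdot,\tau)\text{ has }1+\#\{j:\alpha_j^-(\Psi)<\tau<\alpha_j^+(\Psi)\}\text{ local maxima},\qquad \alpha+c-\alpha(\Psi)\in\mathcal C .
\end{equation}
The required closeness is uniform in $c$, because $\mathcal C$ is compact.

\emph{Step 3: the laws $\nu_c$.} By the definition of $\mathcal A$, there are $\psi_c$, affine in $c$, such that $P_\tau\psi_c$ is as close as we wish to $u_c+Mu_*$ on $\mathcal Z$. We choose them so that $P_\tau\psi_c$ satisfies \eqref{eq:tilt}, and so that \eqref{eq:folds} holds for all $\Psi$ near its restriction to the ridge. By continuity, there is $\eta>0$ such that $\partial_x^2G<0$ and \eqref{eq:tilt} remain true when $\rho$ is replaced by $\rho+\eta$, both in $\mathcal Q$ and in \eqref{eq:tilt}.

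Take a smooth radial $\psi_*\ge\sup_c|\psi_c|$ supported in $\bar B_1$, and put
\[
\nu_c:=Z_c^{-1}(\sigma+\eps\psi_*+\eps\psi_c),
\]
where $Z_c$ is the normalizing constant. We choose first $\eps$ and then $\mathcal V$ small. For $g_c$ as in the statement,
\[
Z_cg_c=G_\eps(|y|^2,\tau)+\eps v_c,\qquad G_\eps(|y|^2,\tau):=P_\tau(\sigma+\eps\psi_*)(y),
\]
where $G_\eps$ is close to $G$ and $v_c$ is close to $P_\tau\psi_c$. In particular, the critical points of $g_c$ are close to the critical set of $P_\tau\sigma$, and $g_c(\cdot,\tau)$ attains its maximum over the square in the interior.

\emph{Step 4: counting the maxima.} For $1-b'\le\tau\le2$ there is exactly one critical point, since $P_\tau\sigma$ has exactly one and it is nondegenerate.

For $b'\le\tau\le1-b'$, all critical points lie in the interior of the disc $D_\tau:=\{|y|\le\rho(\tau)+\eta\}$. On this disc $G_\eps$ is concave in $x=|y|^2$, and $|\nabla v_c(y)|>\Lambda|y|$ with $\Lambda:=\max_{D_\tau}\|\Hess v_c\|$. Let $y$ be a local maximum, and put $\lambda:=-2\partial_xG_\eps(|y|^2,\tau)$. Then $\eps\nabla v_c(y)=\lambda y$, so $y\ne0$ and $|\lambda|>\eps\Lambda$. The second derivative in a unit direction $e\perp y$ is $-\lambda+\eps\partial_e^2v_c\le0$. Hence $\lambda>\eps\Lambda$. For $z\in D_\tau$, concavity and Taylor's formula now give
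\begin{align*}
Z_c\big(g_c(z,\tau)-g_c(y,\tau)\big)&\le-\tfrac\lambda2\big(|z|^2-|y|^2\big)+\lambda y\cdot(z-y)+\tfrac{\eps\Lambda}2|z-y|^2\\
&=-\tfrac12(\lambda-\eps\Lambda)|z-y|^2 .
\end{align*}
Every local maximum is thus the strict maximum over $D_\tau$, so there is exactly one.

For $a\le\tau\le b'$, maximize along rays as in the proof of Theorem~\ref{thm:ridge}. The local maxima of $g_c$ correspond to those of a function $\Psi_c(\theta,\tau)$. This function is continuous in $c$, and it is close to the restriction of $P_\tau\psi_c$ to the ridge. So it satisfies \eqref{eq:folds}.

\emph{Step 5: exact timing.} By \eqref{eq:folds}, the continuous map $c\mapsto\alpha+c-\alpha(\Psi_c)$ sends $\mathcal C$ to itself. At a fixed point, given by Brouwer's theorem, $\alpha(\Psi_c)=\alpha$. For this $c$ the number of local maxima is \eqref{eq:count}.
\end{proof}

We can now characterize the mode counts below the threshold. Finite data sets with equal weights already produce all of them.

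\begin{theorem}[Mode histories]\label{thm:histories}
Let $d\ge2$ and $0<h_0<h_1<R/\sqrt2$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Let $\nn$ be admissible on $[h_0,\infty)$ and equal to $1$ on $[h_1,\infty)$. For every sufficiently large $s$ there are $s$ distinct points of $\bar B_R$ whose uniform law has $N(h)=\nn(h)$ for all $h\ge h_0$.
\item A function $[h_0,h_1]\to\N$ is the mode count of some law on $\bar B_R$ if and only if it is admissible.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Scale to $R=1$ and take $\nu_c$ from Proposition~\ref{prop:stable}. We discretize $\nu_c$ continuously in $c$. Let $\delta>0$, and let $\zeta_1,\dots,\zeta_I$ be a continuous partition of unity on $\bar B_1$ with supports of diameter at most $\delta$. Choose $z_i\in\bar B_{1-\delta}$ within distance $\delta$ of $\supp\zeta_i$, and number them so that their first coordinates are non-decreasing. Let $S_c:[0,1]\to\R^d$ take the values $z_1,\dots,z_I$ in this order, on intervals of lengths $\int\zeta_i\dd\nu_c$. Put
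\[
x_l(c):=\frac{l\delta}s\,e_1+s\int_{(l-1)/s}^{l/s}S_c(t)\dd t,\qquad \hat\nu_c:=\frac1s\sum_{l=1}^s\delta_{x_l(c)} .
\]
The points $x_l(c)$ lie in $\bar B_1$, depend continuously on $c$, and have strictly increasing first coordinates. The function $S_c$ is constant on all but at most $I$ of the intervals of integration. So the $1$-Wasserstein distance from $\hat\nu_c$ to $\nu_c$ is at most $3\delta+2I/s$.

For small $\delta$ and all large $s$, it follows that $P_\tau\hat\nu_c-P_\tau\nu_c\in\frac12\mathcal V$ for every $c$. Proposition~\ref{prop:stable} gives a $c$ for which $\hat\nu_c$ has $N=\nn$ on $[h_0,\sqrt2]$. For $h>1$ both functions equal $1$.

(b) Necessity is Proposition~\ref{prop:necessary}. Conversely, let $\nn$ be admissible on $[h_0,h_1]$, and choose $h_2\in(h_1,R/\sqrt2)$. Extend $\nn$ by $\nn(h_1)$ on $(h_1,h_2)$ and by $1$ on $[h_2,\infty)$, and apply (a).
\end{proof}

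Theorems~\ref{thm:tame} and~\ref{thm:histories} make each other sharp. Part (b) fails on every interval that contains a level $h\ge R/\sqrt2$. For $d\ge2$, no bound on $N(h)$ holds at any level $h<R/\sqrt2$.

\begin{corollary}\label{cor:TK}
Let $d\ge2$, $K\ge2$ and $h_0>0$. A set $\mathcal T\subset[h_0,\infty)$ equals $\mathcal T_K\cap[h_0,\infty)$ for some separated mixture with $K$ classes in $\R^d$ if and only if it is a bounded finite union of points and intervals. The classes may be taken finite and pairwise strictly separated by hyperplanes.
\end{corollary}

\begin{proof}
Necessity follows from Proposition~\ref{prop:necessary} and from unimodality at large noise. Conversely, choose $h_1>h_0$ with $\overline{\mathcal T}\subset[h_0,h_1)$. Let $\nn:=K$ on $\mathcal T$, $\nn:=K+1$ on $[h_0,h_1)\setminus\overline{\mathcal T}$, and $\nn:=1$ elsewhere. Since $\overline{\mathcal T}\setminus\mathcal T$ is finite, $\nn$ is admissible. Apply Theorem~\ref{thm:histories}(a) with $R=2h_1$ and $s\ge K$. The points constructed there have distinct first coordinates, and we split them into $K$ consecutive groups.
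\end{proof}

\begin{remark}
The modes that we construct are shallow, and we have no estimate for the number of points. The arbitrary cutoff $h_0>0$ cannot be dropped from Theorem~\ref{thm:histories}(a), since $s$ atoms give $s$ modes as $h\downarrow0$. The classes in Corollary~\ref{cor:TK} need not be tight clusters.
\end{remark}

\section{Modes and committors}\label{sec:indep}

We now compare the two descriptions of speciation. A finite mode count is admissible, and the committors form a martingale. The next theorem shows that, when dimension and radius are unrestricted, any two such behaviours can be combined.

\begin{theorem}\label{thm:indep}
Let $K\ge2$, $h_0>0$ and $\eps\in(0,1)$. Let $\nn$ be admissible on $[h_0,\infty)$ and equal to $1$ for large $h$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Let $\pi$ be a separated mixture with $K$ classes in $\R^d$, $d\ge2$, and let $U_L$ be the uniform law on $[-L,L]$. For every large $L$ there is a separated mixture $p_0$ with $K$ classes in $\R^{d+1}$ such that $N=\nn$ on $[h_0,\infty)$. It is within total variation distance $\eps$ of $\pi\otimes U_L$, labels included, and its clone agreement differs from that of $\pi$ by at most $9\eps$ at every noise level.
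\item Let $0<h_1<\dots<h_\ell$. Let $M_1,\dots,M_\ell$ be random probability vectors in $\R^K$ with finitely many values, such that $\E[M_i\mid M_{i+1},\dots,M_\ell]=M_{i+1}$ and $\E M_\ell$ has positive entries. In some dimension there is a separated mixture with $K$ classes such that $N=\nn$ on $[h_0,\infty)$ and, under a suitable coupling,
\[
\E\max_{i\le\ell}\big|q(Y_{h_i},h_i)-M_i\big|\le\eps .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use the following stability of posteriors. Suppose that two laws of $(\chi,Y)$ are within total variation distance $\eps$, with marginals $P,P'$ for $Y$ and posteriors $q,q'$. Then
\begin{equation}\label{eq:posterior}
\int|q-q'|_1\dd P\le\|qP-q'P'\|_1+\|P'-P\|_1\le4\eps .
\end{equation}

(a) After scaling, we may assume that $\supp\pi\subset\bar B_1$ and that Proposition~\ref{prop:stable} applies to $\nn$. With $\hat\nu_c$ from the proof of Theorem~\ref{thm:histories}, put
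\[
p_{0,c}:=(1-\eps)\,\pi\otimes U_L+\eps\,\hat\nu_c\otimes\delta_0 .
\]
Its noised density is even in the last coordinate $x$ and strictly decreasing in $|x|$. Its modes are therefore the points $(y,0)$ such that $y$ is a local maximum of
\[
g_c(y,\tau):=P_\tau\hat\nu_c(y)+k_L(\tau)P_\tau\pi(y),\qquad k_L(\tau):=\frac{1-\eps}{2\eps L}\int_{-L}^Le^{-x^2/(2\tau)}\dd x .
\]
For each $\tau$, this is a multiple of the noised density of a law on $\bar B_1$. So its modes lie in $\bar B_1$, and there is only one if $\tau>1$. Moreover $k_L\to0$ in $C^\infty[a,2]$ as $L\to\infty$. For large $L$, Proposition~\ref{prop:stable} gives $c$ such that $p_0:=p_{0,c}$ has $N=\nn$ on $[h_0,\infty)$.

Give each of the finitely many added atoms the label $k$ if it lies in $\supp\pi_k\times[-L,L]$, and the label $1$ if it lies in none of these sets. The class supports remain compact and disjoint, and the bound in total variation is clear. The laws $\pi$ and $\pi\otimes U_L$ have the same committors. Since $\big||q|^2-|q'|^2\big|\le2|q-q'|_1$, the bound on clone agreement follows from \eqref{eq:posterior}.

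(b) By (a) and \eqref{eq:posterior}, it suffices to approximate the martingale with no condition on $N$. Draw $\chi$ from the law $M_1$, given $M_1,\dots,M_\ell$. Then the conditional law of $\chi$ given $M_i,\dots,M_\ell$ is $M_i$.

We store each $M_i$ so that it can be read at level $h_i$ but not at level $h_{i+1}$, where $h_{\ell+1}:=2h_\ell$. The device is the parity code familiar from the wiretap channel \cite{Wyner}. Encode the value of $M_i$ by a string of signs of fixed length. Let $A$ be large, and put $n_i:=\lceil e^{A^2/(2h_ih_{i+1})}\rceil$. Replace each sign of the $i$-th string by a block $A(\xi_1,\dots,\xi_{n_i})$, where $\xi$ is drawn independently and uniformly among the sign vectors whose product is that sign. Let $X_0$ consist of all these blocks and one further coordinate $\chi/A$. Its law is a separated mixture with $K$ classes.

At level $h_i$, each sign of the $i$-th string can be recovered with error probability at most $n_i\Phi(-A/h_i)$, which tends to $0$ as $A\to\infty$. Now let $j<i$. The two possible densities of a noised block of the $j$-th string differ by
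\[
2\prod_{k=1}^{n_j}\tfrac12\big(\varphi_{h_i^2}(y_k-A)-\varphi_{h_i^2}(y_k+A)\big).
\]
Their total variation distance is therefore $(1-2\Phi(-A/h_i))^{n_j}$. This tends to $0$, because $h_jh_{j+1}<h_i^2$ implies $n_j\Phi(-A/h_i)\to\infty$.

Thus, at a cost $o(1)$ in total variation, we may replace the last coordinate of $Y_{h_i}$ and its blocks with $j<i$ by variables independent of everything else. For the modified observation $Y'$, the posterior of $\chi$ is $\E[M_i\mid Y']$. This tends to $M_i$ in $L^1$, since $M_i$ can be recovered from $Y'$ with probability tending to $1$. By \eqref{eq:posterior}, $\E|q(Y_{h_i},h_i)-M_i|\to0$ for each $i$.
\end{proof}

For example, take two equally likely classes and $\nn\equiv1$. The clone agreement can then fall from nearly $1$ to nearly $\frac12$ between any two prescribed levels above $h_0$, while $p^h$ stays unimodal. Conversely, any admissible sequence of births and deaths of modes can take place in a range of levels where the committors are almost uninformative.

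\section{Conclusion}\label{sec:conclusion}

For data in a ball of radius $R$ in dimension at least two, the number of modes has three regimes. It equals $1$ for $h>R$. It is bounded by an absolute constant for $R/\sqrt2\le h\le R$. On compact intervals of positive levels below $R/\sqrt2$, a finite mode count is constrained only by semicontinuity and by having finitely many jumps. Any general link between the bifurcations of the density and the commitment of trajectories must therefore use further information, such as the depth of the modes, the radius of the data or the structure of the classes (Theorem~\ref{thm:indep}).

Several questions remain open. We do not know the largest number of modes for $h\ge R/\sqrt2$, which is at least four, nor whether the number of bifurcations in this range is uniformly bounded. It would also be of interest to know how many atoms a given history requires, and which histories with infinitely many jumps can occur as $h\downarrow0$.

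\appendix
\section{Proof of the approximation lemma}\label{app:runge}

Part (a) of Lemma~\ref{lem:runge} is a variant of Jones's theorem \cite{Jones}. We use Malgrange's division theorem \cite[Theorem~7.3.2]{Hormander}: if $T$ is a compactly supported distribution and $\hat T/\mathsf P$ is entire for a polynomial $\mathsf P$, then $T=\mathsf P(D)S$ for a compactly supported distribution $S$.

(a) Let $T$ be a continuous linear functional on $C^\infty(\mathcal Z)$ that vanishes on $\mathcal A$. We view it as a distribution in $(y,\tau)$ supported in $\mathcal Z$. The function $z\mapsto\langle T,\varphi_\tau(y-z)\rangle$ is real-analytic and vanishes on $\bar B_{1/2}$, so it vanishes identically. Integrating it against $e^{\xi\cdot z}$ gives
\[
\big\langle T,e^{\xi\cdot y+\lambda\tau}\big\rangle=0\qquad\text{whenever }\xi\in\C^d\text{ and }\lambda=\tfrac12\,\xi\cdot\xi .
\]
The left-hand side is entire in $(\xi,\lambda)$, so it is divisible by $\lambda-\frac12\xi\cdot\xi$. Hence $T=(\partial_\tau+\frac12\Delta)S$ with $S$ compactly supported.

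Outside $\mathcal Z$, the distribution $S$ solves the backward heat equation, so it is smooth and real-analytic in $y$. Each time slice of the complement of $\mathcal Z$ is connected and unbounded. Therefore $S=0$ outside $\mathcal Z$. If $u$ is caloric near $\mathcal Z$, then $\langle T,u\rangle=\langle S,(-\partial_\tau+\frac12\Delta)u\rangle=0$. By the Hahn--Banach theorem, $u\in\mathcal A$.

(b) Extend $f$ smoothly to a slightly larger time interval, so that it vanishes near the left endpoint. The substitution $u(y,\tau)=U(y/\varrho(\tau),\tau)$ turns the heat equation into
\[
\partial_\tau U=\frac1{2\varrho^2}\Delta U+\frac{\varrho'}{\varrho}\,\xi\cdot\nabla U\qquad(|\xi|<1).
\]
Impose zero initial data and the boundary values $f$. The equation is uniformly parabolic with smooth coefficients, and the compatibility conditions hold to all orders. So it has a solution that is smooth up to the boundary \cite[Chapter~IV, Theorem~5.2]{LSU}. Since $\varrho$ is strictly decreasing, for small $s>0$ the translate $u(y,\tau-s)$ is caloric in a neighbourhood of $\mathcal Z$. It belongs to $\mathcal A$ by (a), and it converges to $u$ in $C^\infty(\mathcal Z)$ as $s\downarrow0$. \qed

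\end{document}
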